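# Sharp Accuracy Thresholds for Self-Triggered Ternary Consensus with Misbehaving Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resilient consensus protocol with a dead zone leaves a residual disagreement, and in a large network it matters whether this error grows with the number $n$ of nodes. Senejohnny, Sundaram, De Persis and Tesi gave an asynchronous protocol for undirected, delay-free networks with at most $F$ misbehaving nodes. Its error is independent of $n$ if any two normal nodes share $\lambda=3F+1$ neighbors, or $\lambda=2F+1$ when only data acquisition or timing can fail. We determine the error of this protocol, in the worst case over graphs and sampling schedules, up to absolute constant factors for all $F\ge1$ and $\lambda\ge1$. Under generic misbehavior, it is bounded independently of $n$ when $\lambda\ge\max\{3F-1,2F+1\}$, and is infinite otherwise. Under acquisition or timing misbehavior, $2F+1$ cannot be lowered without losing this independence: for $\lambda=2F$ and dead zone $\varepsilon$, the error is $n\varepsilon/(2F)+O(\varepsilon)$.

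## 1 Introduction

In resilient consensus, the normal nodes of a network must agree although some of their neighbors supply wrong data. The standard defense is to discard extreme values before averaging [2]. For iterations of this kind, the graphs that permit asymptotic agreement are well understood [3], [4].

Less is known about accuracy when the nodes run on separate clocks and stop moving once their local disagreement is below a threshold $\varepsilon$. Event-based protocols on robust graphs are studied in [6], [7]. The ternary protocol of [7] tolerates delays and directed links on $(2F+1)$-robust graphs, but its error guarantee grows exponentially with $n$. Senejohnny, Sundaram, De Persis and Tesi [1], building on [5], obtain an error below $3\varepsilon$ for every $n$. They require any two normal nodes to have $3F+1$ common neighbors under generic misbehavior, and $2F+1$ under acquisition or timing misbehavior. Their paper gives no lower bounds.

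Our aim is to find how far those two theorems can be improved. Let $\lambda$ be the guaranteed number of common neighbors, and put
$$
\lambda_g=\max\{3F-1,\ 2F+1\},\qquad \lambda_a=\max\{2F-1,\ \lfloor 3F/2\rfloor+1\}.
$$
For $F\ge1$ and $n\ge2\lambda+3F+2$, we prove that the protocol of [1] has the following worst-case error on graphs with at most $n$ nodes. All hidden constants are absolute.

| Misbehavior | Common neighbors | Worst-case error |
|---|---|---|
| Generic | $\lambda<\lambda_g$ | $\infty$ |
| Generic | $\lambda\ge\lambda_g$ | $\Theta\big(\varepsilon/(\lambda-\lambda_g+1)\big)$ |
| Acquisition or timing | $\lambda<\lambda_a$ | $\infty$ |
| Acquisition or timing | $\lambda_a\le\lambda\le2F$ | $\dfrac{n\varepsilon}{(\lambda-2F+2)(2\lambda-3F)}+O(\varepsilon)$ |
| Acquisition or timing | $\lambda\ge2F+1$ | $\Theta\big(\varepsilon/(\lambda-2F)\big)$ |

Thus $2F+1$ is the exact threshold for size-independent accuracy in the second theorem of [1], whereas $3F+1$ in the first can be lowered to $\lambda_g$ and no further. For $F\le2$, the two thresholds coincide. The graphs covered need not be $(2F+1)$-robust: for $F\ge2$ they include the complete graph $K_{3F+1}$.

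Both $\lambda_g$ and $\lambda_a$ have counterparts for synchronous message-passing algorithms. With point-to-point links, deterministic approximate agreement needs $3F+1$ nodes and connectivity $2F+1$ [8]. With local broadcast, exact binary consensus needs minimum degree $2F$ and connectivity $\lfloor3F/2\rfloor+1$ [9]. The numbers $\lambda_g$ and $\lambda_a$ are the least numbers of common neighbors that force these respective conditions. Our contribution is the accuracy that a one-hop asynchronous rule achieves all the way down to these limits.

The proofs have two main ingredients. First, on every graph, the state is an approximate equilibrium at every instant after an explicit transient. This extends Lemma 3 of [1], which treats the two extreme nodes under acquisition or timing misbehavior. Second, below $3F+1$ it no longer suffices to compare the two extreme nodes, because a node can be held in place by many small pulls. We instead sum the equilibrium conditions over all nodes near the extremes, so that the small pulls cancel.

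## 2 System definition and main results

Let $\mathcal G$ be a connected undirected graph with node set $\mathcal I$. Node $i$ has neighbor set $\mathcal Q_i$, degree $d_i$, scalar state $x_i$ with $\dot x_i=u_i$, and output $z_i$. The nodes are partitioned into a normal set $\mathcal N$, with $|\mathcal N|\ge2$, and a misbehaving set $\mathcal M$. We write $a^+=\max\{a,0\}$ and
$$
\operatorname{osc}x=\max_{i\in\mathcal N}x_i-\min_{i\in\mathcal N}x_i .
$$

### 2.1 Coordination protocol

Fix $\varepsilon>0$ and an integer $F\ge1$. For $y\in\mathbb R^{\mathcal I}$, define
$$
U_i(y)=\min_{|J|\le F}\sum_{l\in\mathcal Q_i\setminus J}(y_l-y_i)^+,\qquad D_i(y)=U_i(-y),\qquad \psi_i(y)=U_i(y)-D_i(y).
$$
Thus $U_i$ is the upward pull on $i$ after its $F$ largest terms are discarded, and $D_i$ is the corresponding downward pull. The function $\psi_i$ is positively homogeneous. It is nondecreasing and 1-Lipschitz in each difference $y_l-y_i$.

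The protocol of [1] is as follows. Node $i$ becomes active at a time $t_0^i\le t_{\rm init}$. Until then it is at rest and its neighbors ignore it. A normal node outputs $z_i=x_i$ and samples its neighbors at times $t_k^i$. It computes the trimmed sum $\operatorname{ave}_i$, which equals $\psi_i(z(t))$ once all nodes are active. On $[t_k^i,t_{k+1}^i)$ it applies
$$
u_i=\begin{cases}0,&|\operatorname{ave}_i(t_k^i)|<\varepsilon,\\ \operatorname{sign}\operatorname{ave}_i(t_k^i),&\text{otherwise.}\end{cases}\tag{1}
$$
Its sampling times satisfy
$$
\underline\Delta_i\le t_{k+1}^i-t_k^i\le\frac{\max\{\varepsilon,|\operatorname{ave}_i(t_k^i)|\}}{4d_i}\tag{2}
$$
for some constant $0<\underline\Delta_i\le\varepsilon/(4d_i)$.

We consider the two classes of misbehavior of [1].

- **Generic (class $g$).** A node $j\in\mathcal M$ may use any locally integrable control and any output map $z_j=f_j(x_j)$.
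- **Acquisition or timing (class $a$).** A node $j\in\mathcal M$ outputs $z_j=x_j$ and uses (1). However, it may read $h_j(z_l)$ in place of $z_l$, for an arbitrary function $h_j$, and it may violate the upper bound in (2).

An *execution* is a choice of initial states, activation times, admissible sampling sequences and misbehavior.

### 2.2 Assumptions and main results

**Assumption 1.** The set $\mathcal M$ is fixed and has at most $F$ elements.

**Assumption 2.** Any two distinct normal nodes share at least $\lambda\ge1$ neighbors.

Assumption 1 is in force throughout. For $\star\in\{g,a\}$, let $E_\star(\mathcal G,\mathcal M)$ be the supremum of $\limsup_{t\to\infty}\operatorname{osc}x(t)$ over executions of class $\star$. Let $E_\star(n,\lambda)$ be the supremum of this quantity over all pairs $(\mathcal G,\mathcal M)$ with at most $n$ nodes that satisfy Assumptions 1 and 2.

**Theorem 1.** *Let $n\ge2\lambda+3F+2$ and $\kappa=\lambda-\lambda_g+1$.*

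*(i) If $\lambda<\lambda_g$, then $E_g(n,\lambda)=\infty$.*

*(ii) If $\lambda\ge\lambda_g$, then*
$$
\frac{2\varepsilon}{\kappa}\le E_g(n,\lambda)\le\frac{11\varepsilon}{\kappa}.
$$
*As $F\to\infty$, the constant $11$ can be replaced by $5/2+O(F^{-1/3})$, uniformly in $n$ and $\lambda$.*

**Theorem 2.** *Let $n\ge2\lambda+3F+2$.*

*(i) If $\lambda<\lambda_a$, then $E_a(n,\lambda)=\infty$.*

*(ii) If $\lambda_a\le\lambda\le2F$, then*
$$
\left|E_a(n,\lambda)-\frac{n\varepsilon}{(\lambda-2F+2)(2\lambda-3F)}\right|\le7\varepsilon .
$$

*(iii) If $\lambda\ge2F+1$, then*
$$
\frac{2\varepsilon}{\lambda-2F+2}\le E_a(n,\lambda)\le\frac{5\varepsilon}{2(\lambda-2F)} .
$$

The condition on $n$ only makes room for the examples, and the upper bounds hold without it. Both theorems rest on a reduction to a static problem.

**Definition 1.** A vector $x\in\mathbb R^{\mathcal N}$ is *$\eta$-balanced for class $g$* if, for every $i\in\mathcal N$, some $w^i\in\mathbb R^{\mathcal M}$ satisfies $|\psi_i(x,w^i)|\le\eta$. It is *$\eta$-balanced for class $a$* if a single vector $w$ works for all $i$. We write $\Gamma_\star(\mathcal G,\mathcal M)$ for the supremum of $\operatorname{osc}x$ over the 1-balanced vectors of class $\star$.

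Let $R=\operatorname{osc}x(0)$. Let $t_*$ be the first time by which every normal node has taken a sample at or after $t_{\rm init}$. In particular, $t_*=0$ if all nodes start at time $0$.

**Theorem 3.** *For every $(\mathcal G,\mathcal M)$ satisfying Assumption 1, and for $\star\in\{g,a\}$,*
$$
\varepsilon\,\Gamma_\star(\mathcal G,\mathcal M)\le E_\star(\mathcal G,\mathcal M)\le\tfrac54\varepsilon\,\Gamma_\star(\mathcal G,\mathcal M).
$$
*Moreover, in every execution of class $\star$, the right-hand side bounds $\operatorname{osc}x(t)$ for all $t>t_*+R$.*

The upper bounds in Theorems 1(ii) and 2(iii) are obtained from Theorem 3, so they hold for all $t>t_*+R$. The coefficient of $R$ is optimal. Indeed, if one normal node starts at distance $R$ from the common value of all other nodes, they discard it, and $\operatorname{osc}x(t)\ge R-t$. A comparable settling time for a fault-free scheme appears in [11].

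Theorems 3, 1 and 2 are proved in Sections 3, 4 and 5, respectively.

## 3 Monotonicity properties

We use the following published facts. They hold for both classes and do not need Assumption 2.

**Lemma 1** ([1, Lemmas 1 and 2]). *The minimum of the normal states is nondecreasing and their maximum is nonincreasing. There are normal nodes $r,s$ and a finite time after which $x_r$ and $x_s$ are constant and equal to this minimum and maximum, respectively.*

The remaining nodes need not come to rest. Nevertheless, none of them can stay far from equilibrium, because no normal neighbor can outrun a moving node.

**Lemma 2.** *In every execution of class $\star$, the vector of normal states is $5\varepsilon/4$-balanced for class $\star$ at every time $t>t_*+R$.*

*Proof.* In class $a$, put $y(t)=x(t)\in\mathbb R^{\mathcal I}$. In class $g$, let $y(t)$ agree with $x(t)$ on $\mathcal N$ and equal the constant $c=\min_{l\in\mathcal N}x_l(0)$ on $\mathcal M$. In both cases every coordinate of $y$ is 1-Lipschitz in time.

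Fix $i\in\mathcal N$ and let $\varphi(t)=\psi_i(y(t))$. We claim that
$$
\varphi(t)\le\operatorname{ave}_i(t)\qquad\text{for }t\ge t_{\rm init}.\tag{3}
$$
In class $a$ this is an equality. In class $g$, first replace every misbehaving output $z_j$ by $\min\{z_j,c\}$, which cannot increase $\psi_i$. Then raise these values to $c$. Before and after the second step, they are at most $F$ values that exceed no normal state, by Lemma 1. They contribute nothing to $U_i$ and can be included among the terms discarded in $D_i$. The second step therefore leaves $\psi_i$ unchanged, which proves (3).

Consider a sampling interval of $i$, of length $\Delta$, that starts at a time $\tau\ge t_{\rm init}$.

*Case 1: $u_i=0$.* Each difference $y_l-y_i$ grows at rate at most 1. By (2) and (3), $\varphi<\varepsilon+d_i\Delta\le5\varepsilon/4$ on the closed interval.

*Case 2: $u_i=-1$.* Each difference grows at rate at most 2, and $\operatorname{ave}_i(\tau)\le-\varepsilon$. Hence, on the closed interval,
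$$
\varphi\le\operatorname{ave}_i(\tau)+2d_i\Delta\le\tfrac12\operatorname{ave}_i(\tau)<0 .
$$

*Case 3: $u_i=1$.* No difference increases, so $\varphi$ does not increase.

By induction, $\varphi\le5\varepsilon/4$ from the first occurrence of Case 1 or Case 2 onward. Since $x_i$ stays in an interval of length $R$, Case 3 cannot hold throughout $[t_*,t]$ when $t>t_*+R$. Thus $\varphi(t)\le5\varepsilon/4$.

The symmetric argument gives $\psi_i\ge-5\varepsilon/4$, where in class $g$ the misbehaving entries are now set to $\max_{l\in\mathcal N}x_l(0)$. This finishes the proof for class $a$. For class $g$, continuity provides an intermediate value of the misbehaving entries at which $|\psi_i|\le5\varepsilon/4$. ∎

*Proof of Theorem 3.* The upper bounds follow from Lemma 2 and homogeneity.

For the lower bound, multiply a 1-balanced vector and its witnesses by any positive number smaller than $\varepsilon$. This gives $x$ and $w^i$ with $|\psi_i(x,w^i)|<\varepsilon$ for all $i\in\mathcal N$. It suffices to show that $E_\star(\mathcal G,\mathcal M)\ge\operatorname{osc}x$. Activate all nodes at time $0$, with the normal ones at $x$.

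In class $a$, start each $j\in\mathcal M$ at $w_j$ and give it a stuck receiver, $h_j\equiv w_j$. Then no node ever moves, whatever the sampling times.

In class $g$, the misbehaving nodes use staggered sampling to show different values to different neighbors, a device also used in [10]. Choose $0<\rho\le\varepsilon/(4|\mathcal I|)$ so small that $|\psi_i(x',w^i)|<\varepsilon$ for all $i$ whenever $\|x'-x\|_\infty\le\rho$. Number the normal nodes $1,\dots,|\mathcal N|$. Let node $i$ sample at time $0$ and at the times $(k+i/|\mathcal N|)\rho$, $k\ge0$. These sequences satisfy (2), and no two normal nodes share a positive sampling time.

Let the misbehaving nodes output their true states, and move them piecewise linearly so that they are at $w^i$ at each positive sampling time of $i$. Every normal node moves by at most $\rho$ during its first interval. By induction over the positive sampling times, it chooses $u_i=0$ ever after. The final disagreement is at least $\operatorname{osc}x-2\rho$, and $\rho$ can be arbitrarily small. ∎

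The next lemma converts common neighbors into pulls. An edge between the two nodes is worth two additional common neighbors.

**Lemma 3.** *In any undirected graph with node values $y$, let $i\ne j$ have at least $c$ common neighbors, and let $y_i\le y_j$. Put $c'=c+2$ if $i$ and $j$ are adjacent, and $c'=c$ otherwise. For any node sets $J_i,J_j$,*
$$
\sum_{l\in\mathcal Q_i\setminus J_i}(y_l-y_i)^++\sum_{l\in\mathcal Q_j\setminus J_j}(y_j-y_l)^+\ge(c'-|J_i|-|J_j|)(y_j-y_i).
$$
*In particular, $U_i(y)+D_j(y)\ge(c'-2F)(y_j-y_i)$.*

*Proof.* Take the common neighbors, together with $i$ and $j$ if they are adjacent. Each of these nodes that lies outside $J_i\cup J_j$ contributes at least $y_j-y_i$ to the left-hand side. ∎

Our examples use $K_{\lambda+2}$ and a graph $\mathcal B(\lambda,m)$, $m\ge2$, which is a variant of the core networks of [4] and [1, Section 2.2]. It consists of:

- $\lambda$ *hubs*, each adjacent to all other nodes;
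- a clique of $m$ *lower nodes*;
- a clique of two *upper nodes*, with no edges to the lower nodes.

In both graphs, any two nodes have at least $\lambda$ common neighbors.

## 4 Generic misbehavior

Put $\alpha=\lambda-3F+2$ and $\beta=\lambda-2F$, so that $\kappa=\min\{\alpha,\beta\}$. Let Assumption 2 hold. A prime will denote a quantity computed in the subgraph induced by $\mathcal N$. In that subgraph, any two nodes have at least $\lambda-F$ common neighbors.

Let $x$ be 1-balanced for class $g$, translated so that its minimum is $x_r=0$ and its maximum is $x_s=H>0$. We have $U_i'(x)\le U_i(x,w^i)\le1+D_i(x,w^i)$. Taking $J=\mathcal M$ in the definition of $D_i$ gives the first inequality below, and the second is symmetric:
$$
U_i'(x)\le1+\sum_{l\in\mathcal Q_i'}(x_i-x_l)^+,\qquad D_i'(x)\le1+\sum_{l\in\mathcal Q_i'}(x_l-x_i)^+ .\tag{4}
$$
In particular, $U_r'(x)\le1$ and $D_s'(x)\le1$. Lemma 3 then yields
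$$
H\le\frac{2}{\alpha-2}\qquad\text{if }\alpha\ge3 .\tag{5}
$$
This is essentially the argument of [1], and it stops at $\lambda=3F+1$. The following lemma goes further.

**Lemma 4.** *Let $\alpha,\beta\ge1$, let $m$ be an integer with $1\le m\le\beta$, and put $e=\beta-m+1$. Then*
$$
H\le\frac2m+\max_{\nu\in\{0,1,\dots,2(F-e)^+\}}\frac{(2+\nu/m)(F+\alpha+\nu)}{e\,(\alpha+\nu)} .\tag{6}
$$

*Proof.* We work in the normal subgraph. Put $\theta=1/m$ and $W=H-2\theta$. We may assume $W>0$. Define the disjoint sets
$$
S_0=\{i:x_i\le\theta\},\qquad S_1=\{i:x_i\ge H-\theta\}.
$$
Call an edge *long* if it joins $S_0$ to $S_1$. For $v\in S_0\cup S_1$, let $e_v$ be the number of long edges at $v$.

*Step 1: every $e_v$ is at least $e$.* Since $U_r'(x)\le1$, node $r$ has at most $F+m-1$ neighbors outside $S_0$. A node of $S_1$ shares at least $\lambda-F$ neighbors with $r$. At least $\lambda-F-(F+m-1)=e$ of them lie in $S_0$. The argument for nodes of $S_0$ uses $s$.

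*Step 2: the pulls within each set cancel.* Let $y$ be obtained by clipping each entry of $x$ to $[\theta,H-\theta]$. For $i\in S_0$, let $J_i$ consist of the $F$ neighbors outside $S_0$ with the largest values of $x$, or of all such neighbors if there are fewer than $F$. Set
$$
\nu_i=F-|J_i|,\qquad K_i=\sum_{l\in\mathcal Q_i'\setminus J_i}(y_l-\theta).
$$
Define $J_j,\nu_j,K_j$ symmetrically for $j\in S_1$. Step 1 gives $\nu_v\le(F-e)^+$ for all $v\in S_0\cup S_1$.

For $i\in S_0$, the minimum defining $U_i'(x)$ is attained by discarding $J_i$ and at most $\nu_i$ neighbors in $S_0$. Each of the latter would contribute at most $\theta$. Also, $x_l-x_i\ge y_l-\theta$ for $l\notin S_0$. Therefore
$$
U_i'(x)\ge K_i+\sum_{l\in\mathcal Q_i'\cap S_0}(x_l-x_i)^+-\nu_i\theta .
$$
All nodes below $i$ belong to $S_0$, so (4) implies
$$
K_i+\sum_{l\in\mathcal Q_i'\cap S_0}(x_l-x_i)\le1+\nu_i\theta .
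$$
Sum over $i\in S_0$. The inner sums cancel because the graph is undirected. Adding the corresponding inequality for $S_1$, we obtain
$$
\sum_{v\in S_0\cup S_1}(K_v-1-\nu_v\theta)\le0 .\tag{7}
$$

*Step 3: some long edge carries little pull.* Divide the term of $v$ in (7) equally among its $e_v\ge1$ long edges. Some long edge $ij$, with $i\in S_0$ and $j\in S_1$, receives a nonpositive total. With $\nu=\nu_i+\nu_j$, this gives
$$
\frac{K_i}{e_i}+\frac{K_j}{e_j}\le\frac{2+\nu\theta}{e}.\tag{8}
$$

*Step 4: this edge carries a pull proportional to $W$.* Put $b_v=K_v/W$. Lemma 3, applied to $y$ and the adjacent nodes $i,j$, gives
$$
b_i+b_j\ge(\lambda-F+2)-(2F-\nu)=\alpha+\nu .
$$
Each long edge from $v$ to a node outside $J_v$ contributes $W$ to $K_v$, so $e_v\le F+b_v$. Hence
$$
\frac{K_i}{e_i}+\frac{K_j}{e_j}\ge W\left(\frac{b_i}{F+b_i}+\frac{b_j}{F+b_j}\right)\ge W\frac{b_i+b_j}{F+b_i+b_j}\ge W\frac{\alpha+\nu}{F+\alpha+\nu}.
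$$
Together with (8), this proves (6). ∎

*Proof of Theorem 1.* We begin with the upper bound, so $\alpha,\beta\ge1$. Note that $\beta=F+\alpha-2$.

- If $\alpha\ge3$, then (5) gives $\kappa H\le2\alpha/(\alpha-2)\le6$.
- If $\alpha=2$, take $m=1$ in (6). Then $e=F$ and $H\le3+2/F$. Since $\kappa=\min\{2,F\}$, we get $\kappa H\le8$.
- If $\alpha=1$, then $F\ge2$ and $\kappa=1$. Taking $m=1$ gives $e=F-1$ and
$$
H\le2+\frac{\max\{2(F+1),\ \frac32(F+2),\ \frac43(F+3)\}}{F-1}\le\frac{26}{3}.
$$

Since $\frac54\cdot\frac{26}3<11$, Theorem 3 gives the upper bound in (ii).

Now let $F$ be large, so that $\kappa=\alpha$. If $\alpha>F^{1/3}$, then (5) gives $\alpha H\le2+O(F^{-1/3})$. Otherwise take $m=\lceil F^{2/3}\rceil\le\beta$. In (6) we then have $e\ge F-m$, $\nu\le2m$ and $(2+\nu/m)/(\alpha+\nu)\le2/\alpha$. Consequently,
$$
\alpha H\le\frac{2\alpha}m+\frac{2(F+\alpha+2m)}{F-m}=2+O(F^{-1/3}).
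$$
Theorem 3 gives the asymptotic statement.

For the lower bounds, suppose $\lambda\ge\lambda_g-1$, so that $\alpha,\beta\ge0$. In both examples below, every entry of $w^i$ equals $x_i$.

- In $K_{\lambda+2}$, let $F$ nodes misbehave. Place $F$ normal nodes at $0$, $F$ at $H$, and the remaining $\alpha$ at $H/2$. Then $|\psi_i|=\alpha H/2$ at the extremes and $\psi_i=0$ in the middle.
- In $\mathcal B(\lambda,2)$, let $F$ hubs misbehave. Place the other $F+\beta$ hubs at $H/2$, the lower nodes at $0$ and the upper nodes at $H$. Then $|\psi_i|=\beta H/2$ at the extremes and $\psi_i=0$ at the normal hubs.

One of these vectors is 1-balanced whenever $\kappa H\le2$. By Theorem 3, this proves the lower bound in (ii). For $\lambda=\lambda_g-1$ we have $\kappa=0$, so $H$ is arbitrary. The examples then have at most $3F+3$ nodes, and they also satisfy Assumption 2 for every smaller $\lambda$. This proves (i). ∎

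## 5 Data acquisition or timing misbehavior

Lemma 2 loses a factor $5/4$. To obtain the exact coefficient of $n$ in Theorem 2, we also examine the extreme nodes at their own sampling times.

**Lemma 5.** *Let Assumption 2 hold with $\lambda>F$. Consider an execution of either class, translated so that the nodes $r,s$ of Lemma 1 settle at $0$ and $H>0$. Fix a set $C$ of $\lambda$ common neighbors of $r$ and $s$. There are arbitrarily large times $\tau,\sigma$, and sets $A,B\subseteq C$ of size at least $\lambda-F$, such that*
$$
|\tau-\sigma|\le\frac{\varepsilon}{8(\lambda+1)},\qquad\sum_{j\in A}z_j(\tau)^+<\varepsilon,\qquad\sum_{j\in B}(H-z_j(\sigma))^+<\varepsilon .
$$

*Proof.* Node $s$ has a normal neighbor and shares $\lambda$ further neighbors with it, so $d_s\ge\lambda+1$. Once $s$ is at rest, its sampling intervals have length at most $\varepsilon/(4(\lambda+1))$. Let $\tau$ be a sufficiently late sampling time of $r$, and let $\sigma$ be the nearest sampling time of $s$.

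Only misbehaving outputs can lie below $x_r$, so $D_r(z(\tau))=0$. Since $r$ stays at rest, $U_r(z(\tau))<\varepsilon$. Let $A$ be $C$ minus a minimizing set in the definition of $U_r$. The set $B$ is obtained symmetrically. ∎

*Proof of Theorem 2.* Put
$$
p=\lambda-F,\qquad\gamma=\lambda-2F+2,\qquad q=2\lambda-3F .
$$
Then $\lambda\ge\lambda_a$ if and only if $\gamma\ge1$ and $q\ge1$.

*The construction.* Suppose $F\le\lambda\le2F$, and consider $\mathcal B(\lambda,m)$ with $m>p$. Let $F$ hubs misbehave, with $p$ of them at $H$ and $F-p$ at $0$. Place the $p$ normal hubs at a value $\delta\in[0,H)$, the lower nodes at $0$, and the upper nodes at $H$.

An upper node has exactly $F$ neighbors below it. A lower node has $p$ neighbors at $H$ and $p$ normal hub neighbors at $\delta$. A normal hub sees $p+2$ nodes at $H$ and, apart from the other normal hubs, $m+F-p$ nodes at $0$. Thus
$$
\psi_i=\begin{cases}0&\text{at an upper node},\\ q^+\delta&\text{at a lower node},\\ \gamma^+(H-\delta)-(m-p)\delta&\text{at a normal hub}.\end{cases}\tag{9}
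$$

*Part (i).* It suffices to treat $\lambda=\lambda_a-1$, which lies in $[F,2F-1]$. Take $m=F+1$, so that there are at most $3F+2$ nodes. For any $H>0$, put $\delta=\gamma^+H/(\gamma^++m-p)$. Since $\gamma\le0$ or $q\le0$, all three expressions in (9) vanish. Hence $\Gamma_a=\infty$, and Theorem 3 applies.

*Lower bound in (ii).* Take $m=n-\lambda-2$, $\delta=1/q$ and
$$
H=\delta+\frac{1+(m-p)\delta}{\gamma}=\frac{n+\lambda-4F}{\gamma q}.\tag{10}
$$
By (9), the vector is 1-balanced. The number $(4F-\lambda)/(\gamma q)$ equals $1$ if $\lambda=2F$. The only other possibility is $\lambda=2F-1$ with $F\ge3$, where it equals $(2F+1)/(F-2)\le7$. Theorem 3 gives the bound.

*Upper bound in (ii).* Consider an execution with limiting disagreement $H$. We may assume $H>3\varepsilon$. Apply Lemma 5, with $\tau$ and $\sigma$ later than $t_*+R$ and than the time in Lemma 1. Define
$$
L=\{j\in\mathcal I:x_j(\tau)<\varepsilon\},\qquad\bar L=\{j\in\mathcal I:x_j(\sigma)>H-\varepsilon\}.
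$$
These sets contain $r$ and $s$, respectively. They are disjoint, because every node has speed at most 1 in class $a$. Since $A\subseteq L$ and $B\subseteq\bar L$,
$$
|A\cap\mathcal N|+|B\cap\mathcal N|\ge2(\lambda-F)-F=q,\qquad|L|+|\bar L|\le n .
$$
Hence $|A\cap\mathcal N|/|L|\ge q/n$ or $|B\cap\mathcal N|/|\bar L|\ge q/n$. By symmetry, assume the former, and evaluate all quantities at time $\tau$.

Let $i$ be a lowest node of $A\cap\mathcal N$, and put $\delta=x_i$. Then $0\le\delta<\varepsilon/|A\cap\mathcal N|$. The normal nodes below $i$ belong to $L$ and have nonnegative states. Taking $J=\mathcal M$ in the definition of $D_i$, we get
$$
D_i\le|L|\,\delta\le n\varepsilon/q .
$$
Lemma 2 gives $U_i\le D_i+5\varepsilon/4$. It also gives $D_s\le5\varepsilon/4$, because $U_s=0$. The normal nodes $i$ and $s$ are adjacent, since $i\in C$. By Lemma 3,
$$
\gamma(H-\delta)\le U_i+D_s\le\frac{n\varepsilon}q+\frac{5\varepsilon}2 .
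$$
Therefore $H\le n\varepsilon/(\gamma q)+7\varepsilon/2$.

*Part (iii).* Let $r$ and $s$ be lowest and highest normal nodes of a nonconstant 1-balanced vector. Then $D_r=U_s=0$, so $U_r,D_s\le1$. Lemma 3 gives $\Gamma_a\le2/(\lambda-2F)$.

Conversely, take $K_{\lambda+2}$ with $\mathcal M=\emptyset$. Place $F$ nodes at $0$, $F$ at $2/\gamma$, and the remaining $\gamma$ at $1/\gamma$. This vector is 1-balanced. Theorem 3 gives both bounds. ∎

**Remark 1.** Normalizing the trimmed sum by the degree does not remove the linear growth. For even $m$, replace the lower clique by a perfect matching. Assumption 2 and (9) remain valid. With $H=\delta+(m-p)\delta/\gamma$, only the lower nodes have $\psi_i\ne0$, and their degree is $\lambda+1$. For fixed $F$ and $\lambda_a\le\lambda\le2F$, the error is therefore $\Omega(n)$ for every positive dead zone that depends only on the degree.

The upper bounds of this section use only that the misbehaving nodes output their true states and have speed at most 1. The next result shows how the error depends on that speed between the two thresholds for size-independent accuracy.

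**Proposition 1.** *Let $2F+1\le\lambda\le3F-2$ and $V\ge1$. Suppose that the misbehaving nodes output their true states and use arbitrary controls with $|u_j|\le V$. The worst-case error $E_V$, over all graphs satisfying Assumptions 1 and 2, obeys*
$$
\frac{V\varepsilon}{8(\lambda+1)}\le E_V\le\frac{V\varepsilon}{8(\lambda+1)}+\frac{2\varepsilon}{\lambda-2F}.
$$

*Proof.* In Lemma 5, $|A\cap B|\ge\lambda-2F$. Every $j\in A\cap B$ satisfies
$$
H\le z_j(\tau)^++(H-z_j(\sigma))^++V|\tau-\sigma| .
$$
Averaging over these $j$ proves the upper bound.

For the lower bound, take $K_{\lambda+2}$ with $F$ misbehaving nodes, active from time $0$. Split the normal nodes into two nonempty groups of size at most $F$. Put $\Delta=\varepsilon/(4(\lambda+1))$. The first group starts at $0$ and samples at the times $k\Delta$, $k\ge0$. The second starts at $V\Delta/2$ and samples at the times $(k+\frac12)\Delta$.

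The misbehaving nodes shuttle between the two values at speed $V$, meeting each group when it samples. A normal node then sees at most $F$ values different from its own, discards them, and never moves. ∎

## 6 A numerical example

Let $F=1$. The seven-node graph in Fig. 1 of [1], with its red edges removed, is $\mathcal B(3,2)$ with one misbehaving hub. In [1] it is certified only against acquisition or timing misbehavior. Since $\lambda_g=3$, it also withstands generic misbehavior. The case $\alpha=2$ in Section 4 bounds the error by $25\varepsilon/4$.

For a lower bound, place the lower nodes at $0$, the normal hubs at $1$ and $2$, and the upper nodes at $3$. Let the misbehaving hub show $0$ to the three lowest normal nodes and $3$ to the others. Then $|\psi_i|=1$ at every normal node. By Theorem 3, the worst-case error of this graph is at least $3\varepsilon$.

Next take $\varepsilon=0.01$ and $n=1000$, with acquisition or timing misbehavior. With three common neighbors, Theorem 2(iii) bounds the error by $0.025$ on every graph. With two, equation (10) shows that one stuck receiver in $\mathcal B(2,996)$ can sustain any disagreement below $4.99$.

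## 7 Conclusions

The protocol of [1] has a worst-case error bounded independently of the network size exactly when $\lambda\ge\max\{3F-1,2F+1\}$ under generic misbehavior, and exactly when $\lambda\ge2F+1$ under acquisition or timing misbehavior. In the first case, one common neighbor fewer removes every guarantee. In the second, it makes the error linear in $n$.

The exact constants in Theorems 1(ii) and 2(iii) remain open, as does the best factor in Theorem 3. Our lower bounds concern the trimmed-sum rule, and a different aggregation rule may avoid the linear regime. The cancellation in Lemma 4 requires undirected links, and Lemma 2 uses undelayed readings, so directed or delayed networks would need further arguments.
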